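# Exact Regularized Layers for Dense CRFs: Submodularity and Nothing Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularizer can make the minimizer of a relaxed conditional random field (CRF) energy continuous in the unary potentials, and hence usable as a trainable layer. Labels are then read off node by node. We ask for which energies *some* regularizer achieves this at no cost, so that rounding returns the MAP labeling. Such a regularizer is known for binary submodular energies. We prove the converse: with nearest rounding, one exists if and only if the energy is binary and submodular up to label flips, or has no interactions at all. With arbitrary minimum-risk rounding, a dense CRF admits one if and only if its compatibility matrix is Monge for some order of the labels. The failure can be large. For the Potts model with at least three labels and a spatial Gaussian kernel, every regularized layer loses, on an open set of unaries, a constant fraction of the total pairwise weight. All lower bounds are unconditional and cover regularizers that cannot be computed efficiently.

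## 1 Introduction

The maximum a posteriori (MAP) labeling of a CRF is piecewise constant in the potentials, so it passes no gradient to the network that produces them. The usual remedy is to relax and regularize [1, 3, 4]. For dense CRFs [2], Lê-Huu and Alahari [1] developed this remedy into a general framework, regularized Frank-Wolfe, where the regularizer is a free design choice. They recover labels from the largest coordinate at each node, since sequential rounding is too slow on dense graphs. Their tightness theorem bounds the excess energy by the oscillation of the regularizer plus a rounding term. This suggests that gradients must be paid for in accuracy.

In one case they are free. For a binary submodular energy, the Lovász extension plus a quadratic has a Lipschitz minimizer, and thresholding it gives the MAP labeling [6, 7]. Djolonga and Krause [8] built a layer on this fact, and Bach [9] extended the construction to ordered labels. It is natural to ask whether a better regularizer could do the same for other energies, such as the Potts model. Complexity theory does not decide this. The regularizer may be intractable, and the question already arises on two nodes.

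In this paper we answer the question with three results. First, we characterize the energies, of any order, that have an exact layer under nearest rounding (§4.1). Second, we allow any minimum-risk rounding rule and characterize the dense CRFs that have one (§4.2). In both cases, every other energy has a positive loss that no regularizer can reduce to zero, even in the limit. Third, we determine the order of this loss for Potts models on images. In the worst case, the best regularized layer improves on ignoring the pairwise terms by at most a constant factor (§4.3).

We know of no earlier converse over all regularizers. Lovász's theorem [10] shows that one particular extension is convex only for submodular functions. The dichotomy of Kolmogorov and Živný [11] has the same boundary as our second result, and we borrow their graph on pairs of labels. However, it concerns the complexity of whole languages and gives no obstruction for a fixed energy. Convexity of sets of minimizers is also the source of impossibility results for surrogate losses [13, 14]. Those results concern statistical consistency rather than inference.

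## 2 Background

### 2.1 Inference in CRFs

There are $n$ nodes, forming a set $V$, and each takes one of $d\ge2$ labels. The energy of a labeling $s$ is
$$e_u(s)=Q(s)+\sum_{i\in V}u_{is_i}.$$
The *interaction* $Q$ is fixed and arbitrary, and the unaries $u\in\mathbb R^{nd}$ are the input. A labeling is *$\epsilon$-optimal* if its objective is within $\epsilon$ of the optimum.

Choose two nodes, labels $t\ne t'$ for the first and $l\ne l'$ for the second, and fix all other nodes. The corresponding *mixed difference* is
$$Q(t,l)+Q(t',l')-Q(t,l')-Q(t',l).$$
The interaction is *separable* if all mixed differences vanish. Otherwise $\delta(Q)$ and $\Delta(Q)$ denote their smallest nonzero and largest absolute values. It is *permuted submodular* [12] if the labels of each node can be ordered so that all mixed differences with $t<t'$ and $l<l'$ are nonpositive.

### 2.2 Regularized layers

Let $\mathcal X$ be the product of $n$ probability simplices in $\mathbb R^d$, and let $E$ be the multilinear extension of $Q$. For pairwise models, $E(x)=\frac12x^\top Px$ as in [1].

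**Definition 1.** A *layer* is a continuous map $x:\mathbb R^{nd}\to\mathcal X$ such that
$$x(u)\in\operatorname*{argmin}_{x\in\mathcal X}\ \{E(x)+r(x)+\langle u,x\rangle\}$$
for some $r:\mathcal X\to\mathbb R\cup\{+\infty\}$, with a finite minimum $\Psi(u)$. The regularizer $r$ may depend on $Q$ but not on $u$.

Continuity is a minimal requirement for learning, because backpropagation cannot see a jump. The function $\Psi$ is concave, and
$$\langle x(u'),u'-u\rangle\le\Psi(u')-\Psi(u)\le\langle x(u),u'-u\rangle .$$
Hence $\Psi$ is $C^1$ and $x=\nabla\Psi$. Our lower bounds use nothing else about the layer.

The definition covers the Euclidean and entropic energies of [1] with weight $\lambda>\|P\|_2$. It also covers Gibbs marginals at any positive temperature, tree-reweighted marginals [5], and the node marginals of SparseMAP [3] and perturbed optimizers [4].

### 2.3 Rounding and regret

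A *rounding rule* $L$ gives each node a loss matrix with $L_i(t,t)=0$ and $L_i(t,l)>0$ for $t\neq l$. A *rounding* of $x$ is any labeling with
$$s_i\in\operatorname*{argmin}_t\sum_l L_i(t,l)\,x_{il}\qquad\forall i\in V.$$
The 0–1 loss gives the *nearest rounding* of [1]. For ordered labels, $L_i(t,l)=|t-l|$ gives *median rounding*. The two coincide when $d=2$.

A layer is *exact* for $L$ if, whenever $e_u$ has a unique minimizer, that minimizer is the only rounding of $x(u)$. To measure failure, let $\mathcal U_\epsilon$ be the set of $u$ for which every rounding $s$ of $x(u)$ satisfies $e_u(s)<\min e_u+\epsilon$. This set is open, since for $u'$ near $u$ every rounding of $x(u')$ is a rounding of $x(u)$. The *regret* is
$$\operatorname{Reg}(x,L)=\inf\{\epsilon>0:\ \mathcal U_\epsilon\text{ is dense}\}.$$
Exact layers have regret zero. If $\operatorname{Reg}(x,L)>\epsilon$, then some rounding loses at least $\epsilon$ at every point of a nonempty open set of unaries. Our lower bounds therefore do not come from exceptional ties between MAP labelings.

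We write $R(Q)$ for the infimum of the regret over all layers and rules, and $R_{\rm near}(Q)\ge R(Q)$ for the infimum under nearest rounding.

## 3 Exact layers

### 3.1 A thresholding perspective

We first recall the positive result, which is essentially contained in [6–9]. A short proof is in Appendix A.

**Proposition 1.** *If $Q$ is permuted submodular, it has a Lipschitz layer that is exact for median rounding in the corresponding orders.*

A separable interaction has an exact layer for nearest rounding, namely the nodewise softmax. Moreover, a layer for $Q'$ is also a layer for $Q$, because $r$ can absorb the difference. Thus, if $Q'$ has an exact layer,
$$R(Q)\le\max(Q-Q')-\min(Q-Q').\tag{1}$$
The same holds for $R_{\rm near}$ if that layer is exact for nearest rounding.

### 3.2 A geometric perspective

Consider a binary model. The unaries at which every node is undecided are the minimizers of a convex function, so they form a convex set $Z$. A useful layer cannot be undecided on an open set, so $Z$ lies in a hyperplane. Moving off $Z$ to either side of this hyperplane reverses a whole block of nodes at once, while barely changing the unaries. Both outcomes must be nearly optimal.

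Working at the boundary of $Z$ lets us reverse any chosen subset of the block, which yields the submodular inequalities. The remaining nodes are treated in later rounds. Appendix B makes this argument precise.

It applies to any *two-label restriction* of $Q$. To form one, choose $W\subseteq V$, choose labels $s_i^-\ne s_i^+$ for each $i\in W$, and fix the other nodes. Each $\sigma\in\{\pm1\}^W$ then gives a labeling $s(\sigma)$. We let $q(\sigma)$ be $Q(s(\sigma))$ plus any convenient affine function of $\sigma$.

**Proposition 2.** *Let $q$ be a two-label restriction of $Q$.*

*(a) If $q$ is not permuted submodular, then $R(Q)\ge\delta(q)/2$.*

*(b) If $q(\sigma)=\frac14\sum_{i<j}w_{ij}\sigma_i\sigma_j$, then*
$$R(Q)\ge\tfrac12\min_{\nu\in\{\pm1\}^W}\max_{i<j}\,(\nu_i\nu_jw_{ij})_+ .$$

## 4 Theoretical analysis

The proofs for this section are in Appendix C.

### 4.1 Nearest rounding

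**Theorem 1.** *An interaction $Q$ has an exact layer for nearest rounding if and only if it is separable, or $d=2$ and it is permuted submodular. In the remaining cases,*
$$R(Q)\ge\frac{\delta(Q)}2\quad(d=2),\qquad\qquad R_{\rm near}(Q)\ge\frac{\Delta(Q)}{70}\quad(d\ge3).$$

For $d=2$, this characterizes submodular set functions, up to flips, as the only ones that can be smoothed without loss. For $d\ge3$, even a single Potts edge has no exact layer.

The constant $1/2$ is sharp. For a binary pairwise model $Q=\frac14\sum_{i<j}w_{ij}\sigma_i\sigma_j$, delete the edges with $\nu_i\nu_jw_{ij}>0$ and apply (1). Together with Proposition 2, this gives
$$\tfrac12\min_\nu\max_{i<j}(\nu_i\nu_jw_{ij})_+\ \le\ R(Q)\ \le\ R_{\rm near}(Q)\ \le\ \tfrac12\min_\nu\sum_{i<j}(\nu_i\nu_jw_{ij})_+ .$$
On a cycle with nonzero weights, an odd number of them positive, both ends equal half the smallest absolute weight.

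### 4.2 Other rounding rules for dense CRFs

Median rounding escapes the second bound of Theorem 1, so the choice of rule matters. For dense CRFs we can say exactly how much. Let
$$Q(s)=\sum_{i<j}k_{ij}\,\mu(s_i,s_j),\tag{2}$$
where $\mu$ is a symmetric compatibility matrix. We call $\mu$ *Monge* for an order of the labels if $\mu(t,l)+\mu(t',l')\le\mu(t,l')+\mu(t',l)$ whenever $t<t'$ and $l<l'$.

**Theorem 2.** *Suppose that all $k_{ij}>0$ and $n\ge\max\{3,\binom d2\}$. If $\mu$ is Monge for some order, then (2) has an exact layer for median rounding. Otherwise $R(Q)>0$.*

### 4.3 Size of the loss for the Potts model

Now let $\mu(t,l)=\mathbb 1[t\ne l]$ and $k_{ij}\ge0$, and put $K=\sum_{i<j}k_{ij}$. The *fractional cycle packing number* $\operatorname{cyc}(k)$ is the largest total weight that can be placed on cycles, of length at least three, so that the cycles through each edge $ij$ have total weight at most $k_{ij}$.

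**Theorem 3.** *For the Potts model with $d\ge3$,*
$$\frac2{675}\operatorname{cyc}(k)\ \le\ R(Q)\ \le\ R_{\rm near}(Q)\ \le\ K.$$

The upper bound is achieved by discarding the pairwise terms. The two bounds have the same order for standard image models.

**Corollary 1.** *For $d\ge3$, the Potts model has $R(Q)=\Theta(K)$, with absolute constants, in each of the following cases:*

- *the complete graph with equal weights and $n\ge3$;*
- *the four-neighbor grid with equal weights and both sides at least $2$;*
- *the kernel $k_{ij}=\exp(-\|p_i-p_j\|^2/2\gamma^2)$ on pixel positions $p_i$, where $\gamma\ge1$ and both sides of the image are at least $\lceil2\gamma\rceil$.*

Table 1 summarizes the results.

| Interaction | Nearest rounding | Best rule |
|---|---|---|
| $d=2$, permuted submodular | exact (known) | exact (known) |
| $d=2$, otherwise | $\ge\delta/2$ | $\ge\delta/2$ |
| $d\ge3$, permuted submodular, not separable | $\ge\Delta/70$ | exact (known) |
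| $d\ge3$, as in Theorem 2, $\mu$ not Monge for any order | $\ge\Delta/70$ | $>0$ |
| $d\ge3$, Potts as in Corollary 1 | $\Theta(K)$ | $\Theta(K)$ |

**Table 1:** Smallest regret over all regularized layers.

## 5 Discussion & conclusion

**Why does it fail?** Continuity alone is not the obstacle. The nodewise softmax of the negated min-marginals is continuous, and its nearest rounding is exact for every $Q$. The obstacle is that a regularized minimizer is the gradient of a concave function. Our theorems show that, outside the listed classes, no exact continuous map has this form.

**What can be done?** For ordered labels with a Monge compatibility, nearest rounding should be replaced by median rounding. For the Potts model, a better worst case requires changing more than the regularizer. One can accept jumps in the minimizer, or couple the nodes during rounding, as in the block coordinate descent rounding of [1] or the scheme of [16].

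**Limitations.** Like the tightness theorem of [1], our results concern global minimizers. They do not cover a fixed number of unrolled iterations. They are worst-case statements, and the open set of bad unaries may have small probability under a data distribution. If the layer's output is tied on an open set, we charge the worst rounding, so layers that rely on a tie-breaking convention there are not covered. We have not optimized the constants in Theorem 3 or the constant $1/70$. For sparse graphs with $d\ge3$ and general rounding rules, we have no complete characterization.

## References

[1] Đ. K. Lê-Huu and K. Alahari. Regularized Frank-Wolfe for dense CRFs: Generalizing mean field and beyond. *NeurIPS*, 2021.

[2] P. Krähenbühl and V. Koltun. Efficient inference in fully connected CRFs with Gaussian edge potentials. *NeurIPS*, 2011.

[3] V. Niculae, A. Martins, M. Blondel, and C. Cardie. SparseMAP: Differentiable sparse structured inference. *ICML*, 2018.

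[4] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.

[5] M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. Inf. Theory*, 2005.

[6] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 1980.

[7] A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *IJCV*, 2009.

[8] J. Djolonga and A. Krause. Differentiable learning of submodular models. *NeurIPS*, 2017.

[9] F. Bach. Submodular functions: From discrete to continuous domains. *Math. Program.*, 2019.

[10] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[11] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *J. ACM*, 2013.

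[12] D. Schlesinger. Exact solution of permuted submodular MinSum problems. *EMMCVPR*, 2007.

[13] H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[14] J. Finocchiaro, R. Frongillo, and E. Nueve. The structured abstain problem and the Lovász hinge. *COLT*, 2022.

[15] H. Attouch. Viscosity solutions of minimization problems. *SIAM J. Optim.*, 1996.

[16] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM*, 2002.

# Appendices

## A Proof of Proposition 1

Number the labels of each node in its given order. Put $y_{il}=\sum_{t\ge l}x_{it}$ for $2\le l\le d$, and
$$s_i^\theta(x)=1+\#\{l:y_{il}>\theta\}.$$
For submodular $Q$, the extension $\hat Q(x)=\int_0^1Q(s^\theta(x))\,d\theta$ is convex on $\mathcal X$ [9]. Choose $r$ so that
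$$E+r=\hat Q+\sum_{i,l}(y_{il}-\tfrac12)^2 .$$
This function is strongly convex, so the minimizer $x(u)$ is unique and Lipschitz. Up to a constant, the objective equals $\int_0^1h_\theta(s^\theta(x))\,d\theta$, where
$$h_\theta(s)=e_u(s)+(2\theta-1)\sum_is_i .$$

Let $s$ minimize $h_\theta$ and let $s'$ minimize $h_{\theta'}$, with $\theta<\theta'$. Adding $h_\theta(s)\le h_\theta(s\vee s')$ and $h_{\theta'}(s')\le h_{\theta'}(s\wedge s')$, and using submodularity, gives $s'\le s$. Any choice of minimizers is thus nonincreasing in $\theta$, and agrees almost everywhere with $s^\theta(x)$ for some $x\in\mathcal X$. It follows that $s^\theta(x(u))$ minimizes $h_\theta$ for almost every $\theta$.

If $s^*$ is the unique minimizer of $e_u$, it is also the unique minimizer of $h_\theta$ for $\theta$ near $1/2$. Hence $y_{il}>1/2$ for $l\le s_i^*$ and $y_{il}<1/2$ for $l>s_i^*$. The median risk of label $l$ minus that of label $l-1$ is $1-2y_{il}$. Therefore $s^*$ is the only rounding. ∎

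## B Detailed analysis of two-label restrictions

Fix a layer, a rule, and $\epsilon>\operatorname{Reg}(x,L)$, so that $\mathcal U_\epsilon$ is open and dense. Fix a two-label restriction $q$, and define the score
$$f_a(\sigma)=\tfrac12\langle a,\sigma\rangle-q(\sigma),\qquad a\in\mathbb R^W,$$
which is to be maximized.

We use a standard *slicing principle*. If $\mathcal O$ is open and dense in a product $X\times Y$ of boxes or Euclidean spaces, then the slice of $\mathcal O$ is dense in $Y$ for a dense set of points of $X$. Indeed, for each member of a countable base of $Y$, the points whose slice meets it form an open dense set, and Baire's theorem applies.

### B.1 Reduction to a convex function

**Lemma 1.** *There are a box $\mathcal B=[-\rho,\rho]^W$, a relatively open dense set $\mathcal O\subseteq\mathcal B$, and a convex $C^1$ function $\phi$ on $\mathbb R^W$ such that:*

1. *If $a\in\mathcal B$ and $|a_i|=\rho$, then $a_i\,\partial_i\phi(a)>0$.*
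2. *If $a\in\mathcal O$, every $\sigma$ with $\sigma_i\,\partial_i\phi(a)\ge0$ for all $i$ is $\epsilon$-optimal for $f_a$.*
3. *If $a\in\mathcal B$ and no $\partial_i\phi(a)$ vanishes, then $\operatorname{sign}\nabla\phi(a)$ is $\epsilon$-optimal for $f_a$.*

*Proof.* Put $\rho=\max q-\min q+\epsilon+2$. For $i\in W$, let $\ell_i\in\mathbb R^{nd}$ be supported on node $i$, with entries
$$\ell_i(t)=\frac{L_i(s_i^-,t)-L_i(s_i^+,t)}{L_i(s_i^-,s_i^+)+L_i(s_i^+,s_i^-)} .$$
Then $\ell_i(s_i^+)-\ell_i(s_i^-)=1$. Also, $\langle\ell_i,x\rangle$ is a positive multiple of the risk of $s_i^-$ minus the risk of $s_i^+$.

The vectors $\bar u$ for which $e_{\bar u}(s(\sigma))-q(\sigma)$ is constant in $\sigma$ form an affine space $\mathcal A$. This space is defined by prescribing the differences $\bar u_{is_i^+}-\bar u_{is_i^-}$, so it is complementary to the span of the $\ell_i$. For $\bar u\in\mathcal A$, set $u(a)=\bar u-\sum_ia_i\ell_i$. Then $-e_{u(a)}(s(\sigma))$ equals $f_a(\sigma)$ up to a term independent of $\sigma$.

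Call a label of a node *forbidden* if no $s(\sigma)$ uses it. If forbidden labels are sufficiently expensive under $\bar u$, then no $\epsilon$-optimal labeling uses one, for any $a\in\mathcal B$. This holds on a nonempty open subset of $\mathcal A$. By the slicing principle, we can choose $\bar u$ in that subset so that
$$\mathcal O=\{a\in\mathcal B:u(a)\in\mathcal U_\epsilon\}$$
is dense in $\mathcal B$.

The function $\phi_0(a)=-\Psi(u(a))$ is convex and $C^1$, with $\partial_i\phi_0(a)=\langle\ell_i,x(u(a))\rangle$. For $a\in\mathcal O$, no rounding uses a forbidden label. The roundings are therefore exactly the $s(\sigma)$ with $\sigma_i\partial_i\phi_0(a)\ge0$ for all $i$. So $\phi_0$ has property 2.

If $|a_i|\ge\rho-1$, every $\epsilon$-optimal $\sigma$ has $\sigma_i=\operatorname{sign}a_i$. Hence $a_i\partial_i\phi_0(a)>0$ at such points of $\mathcal O$. By continuity, $a_i\partial_i\phi_0(a)\ge0$ when $a\in\mathcal B$ and $|a_i|=\rho$. The function
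$$\phi(a)=\phi_0(a)+\sum_i(|a_i|-\rho+1)_+^2$$
thus has property 1, and its partial derivatives have the same signs as those of $\phi_0$ on $\mathcal O$. Property 3 follows from property 2 by density and continuity. ∎

### B.2 Fixing nodes one block at a time

For $F\subseteq W$, write $\mathcal B_F=[-\rho,\rho]^F$ and define
$$\phi_F(a_F)=\min_{b\in\mathcal B_{W\setminus F}}\phi(a_F,b).$$
Let $Z(a_F)$ be the set of minimizers. It is compact and convex, and by property 1 it lies in the interior of $\mathcal B_{W\setminus F}$.

The function $\phi_F$ is continuous and convex. For $b\in Z(a_F)$, it lies below the differentiable function $\phi(\cdot,b)$ and touches it at $a_F$. Therefore $\phi_F$ is $C^1$ in the interior of $\mathcal B_F$, and there
$$\nabla\phi_F(a_F)=\nabla_F\phi(a_F,b)\qquad\forall b\in Z(a_F).\tag{3}$$

A *position* is a triple $(F,a_F,\sigma_F)$, with $a_F$ interior to $\mathcal B_F$ and $\sigma_F\in\{\pm1\}^F$, that satisfies the applicable condition below.

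- If $F\ne W$, then $\sigma_i\partial_i\phi_F(a_F)>0$ for all $i\in F$, and the slice of $\mathcal O$ at $a_F$ is dense in $\mathcal B_{W\setminus F}$.
- If $F=W$, then $\sigma_F$ is $\epsilon$-optimal for $f_{a_F}$.

The empty triple is a position. The next lemma says that the labels of a position are good whatever labels the other nodes take.

**Lemma 2.** *For every position and every $\omega\in\{\pm1\}^{W\setminus F}$, the labeling $\sigma_F$ is $\epsilon$-optimal for $\sigma'\mapsto\frac12\langle a_F,\sigma'\rangle-q(\sigma',\omega)$.*

*Proof.* We may assume $F\ne W$. Let $b^t$ minimize $\phi(a_F,b)-t\langle\omega,b\rangle$ over $\mathcal B_{W\setminus F}$. As $t\downarrow0$, all limit points lie in $Z(a_F)$. For small $t$, the point $b^t$ is thus interior, and $\nabla_{W\setminus F}\phi(a_F,b^t)=t\omega$. By (3), the other partial derivatives have the strict signs $\sigma_F$. Property 3 shows that $(\sigma_F,\omega)$ is $\epsilon$-optimal at $(a_F,b^t)$, which implies the claim. ∎

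The main lemma produces a block in which any subset can be reversed at almost the same unaries.

**Lemma 3.** *For every position with $F\ne W$, there are a nonempty block $N\subseteq W\setminus F$ and signs $\nu\in\{\pm1\}^N$ with the following property. For every $D\subseteq N$ and $\tau\in\{\pm1\}^{N\setminus D}$, there is $z\in\mathbb R^N$ such that, for each $\varsigma\in\{\pm1\}$ and $\eta>0$, some position has the form*
$$\big(F\cup N,\ (a_F,a_N),\ (\sigma_F,\varsigma\nu_D,\tau)\big),\qquad\|a_N-z\|_1\le\eta .$$

*Proof.* Write $Z=Z(a_F)$. Suppose first that $Z$ has nonempty interior. Choose $z\in Z$ with $(a_F,z)\in\mathcal O$. At this point the partial derivatives outside $F$ vanish, and those in $F$ have signs $\sigma_F$. By property 2, every extension of $\sigma_F$ is $\epsilon$-optimal. We can take $N=W\setminus F$, any $\nu$, and $a_N=z$.

Otherwise the convex set $Z$ lies in a hyperplane. Choose $v\ne0$ with $\|v\|_\infty<1$ such that $\langle v,\cdot\rangle$ is constant on $Z$. Let $N$ be the support of $v$, and let $\nu=\operatorname{sign}v_N$. Put $g(y)=\phi_{F\cup N}(a_F,y)$ for $y\in\mathcal B_N$. The set $Y$ of minimizers of $g$ is the projection of $Z$. It lies in the interior of $\mathcal B_N$, and $\langle v_N,\cdot\rangle$ is constant on it.

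Given $D$ and $\tau$, let $\xi^0$ equal $0$ on $D$ and $\tau$ on $N\setminus D$. Choose $z$ to maximize $\langle\xi^0,\cdot\rangle$ over $Y$. For either sign $\varsigma$, the vector $\xi=\xi^0+\varsigma v_N$ has strict signs $(\varsigma\nu_D,\tau)$. The same point $z$ maximizes $\langle\xi,\cdot\rangle$ over $Y$.

We approach $z$ by a standard Tikhonov selection argument [15]. Let $y^t$ minimize
$$g(y)-t\langle\xi,y\rangle+\tfrac t2\|y-z\|_2^2$$
over $\mathcal B_N$. Comparison with $y=z$ gives
$$g(y^t)-g(z)+\tfrac t2\|y^t-z\|_2^2\le t\langle\xi,y^t-z\rangle .$$
Every limit point $\bar y$ as $t\downarrow0$ therefore lies in $Y$ and satisfies $\frac12\|\bar y-z\|_2^2\le\langle\xi,\bar y-z\rangle\le0$. Thus $y^t\to z$. For small $t$, the point $y^t$ is interior, and
$$\nabla g(y^t)=t\,(\xi-y^t+z)$$
has the strict signs of $\xi$. By (3) and continuity, $\nabla_F\phi_{F\cup N}(a_F,y^t)\to\nabla\phi_F(a_F)$.

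Consequently, $\nabla\phi_{F\cup N}(a_F,a_N)$ has strict signs $(\sigma_F,\varsigma\nu_D,\tau)$ for all $a_N$ in some nonempty open set within distance $\eta$ of $z$. If $F\cup N=W$, any such $a_N$ gives a position by property 3. Otherwise the slicing principle provides such an $a_N$ at which the slice of $\mathcal O$ remains dense. ∎

### B.3 Proof of Proposition 2

Write
$$q_{ij}(\sigma)=q(+,+)+q(-,-)-q(+,-)-q(-,+),$$
where the displayed arguments are coordinates $i,j$ and the others are taken from $\sigma$. The function $q$ is permuted submodular exactly when some $\nu\in\{\pm1\}^W$ satisfies $\nu_i\nu_jq_{ij}\le0$ everywhere.

Consider a position with block $N$ and signs $\nu$. Fix $D$ and $\tau$, apply Lemma 2 to the positions of Lemma 3, and let $\eta\to0$. We find that both $(\nu_D,\tau)$ and $(-\nu_D,\tau)$ are $\epsilon$-optimal for
$$\sigma_N\mapsto\tfrac12\langle z,\sigma_N\rangle-q(\sigma_F,\sigma_N,\omega).$$
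This holds for every $\omega$ on the remaining nodes, with the same $z$.

Take $D=\{i,j\}$, compare each of the two labelings with the result of flipping $j$, and add. The linear terms cancel, giving
$$\nu_i\nu_j\,q_{ij}(\sigma)\le2\epsilon\qquad(i,j\in N,\ i\ne j).\tag{4}$$
Next take $D=\{i\}$. The change in $q$ when $\sigma_i$ goes from $-1$ to $+1$ is within $\epsilon$ of $z_i$, whatever $\omega$ is. Hence
$$|q_{ij}(\sigma)|\le2\epsilon\qquad(i\in N,\ j\notin F\cup N).\tag{5}$$
Since $\tau$ and $\omega$ are arbitrary, (4) and (5) hold for all $\sigma$ that extend $\sigma_F$.

Start from the empty position and extend it until $F=W$. Concatenate the signs of the blocks into $\nu\in\{\pm1\}^W$. In case (b), $q_{ij}=w_{ij}$, so (4) and (5) give $\nu_i\nu_jw_{ij}\le2\epsilon$ for all pairs.

In case (a), suppose that $2\epsilon<\delta(q)$. Then (4) and (5) hold with right-hand side zero. We claim that, at every stage, $q$ is a function of $\sigma_F$ plus a function of $\sigma_{W\setminus F}$. If this holds at one stage, then $q_{ij}$ does not depend on $\sigma_F$ for $i,j\notin F$. So (4) and (5) hold for all $\sigma$, and (5) gives the claim at the next stage. It follows that $\nu_i\nu_jq_{ij}\le0$ everywhere, a contradiction.

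Letting $\epsilon\downarrow\operatorname{Reg}(x,L)$ proves both statements. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 1

Sufficiency was shown in §3.1, and the bound for $d=2$ is Proposition 2(a). Let $d\ge3$, and suppose that $Q$ is not separable.

**A three-dimensional slice.** Choose a mixed difference of absolute value $\Delta(Q)$, at nodes $i,j$, and keep the other nodes fixed accordingly. Call the two labels of $i$ "$-$" and "$+$". For each label $t$ of $j$, put $p_t=Q(-,t)-Q(+,t)$.

Two of these numbers differ by $\Delta(Q)$. Add any third label. After exchanging $-$ and $+$ if necessary, we can name the three labels $1,2,3$ so that
$$p_1-\max\{p_2,p_3\}\ge\Delta(Q)/2 .$$
Rescale $Q$, $r$ and $u$ so that the left-hand side equals $1$. It suffices to derive a contradiction from $\operatorname{Reg}(x,L)<\epsilon<1/35$.

Let $H=\{v\in\mathbb R^3:\sum_tv_t=0\}$. For $(a,v)\in\mathbb R\times H$, obtain $u(a,v)$ from a base point $\bar u$ by subtracting $\pm a/2$ from $\bar u_{i\pm}$ and $v_t$ from $\bar u_{jt}$. Prescribe the corresponding differences of entries of $\bar u$ so that the negated energies are, up to a common term,
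$$f(-,t)=v_t,\qquad f(+,t)=v_t+a+p_t-\max\{p_2,p_3\}.$$
Work in the region $\Omega=\{-0.9\le a\le-0.1,\ \|v\|_\infty\le5\}$. As in Lemma 1, choose $\bar u$ so that only these six labelings can be $\epsilon$-optimal on $\Omega$, and so that the *good* points, those with $u(a,v)\in\mathcal U_\epsilon$, are dense in $\Omega$.

The function $\phi(a,v)=-\Psi(u(a,v))$ is convex. Its gradient $(\xi,y)\in\mathbb R\times H$ is
$$\xi=\tfrac12(x_{i+}-x_{i-}),\qquad y_t=x_{jt}-\tfrac13(x_{j1}+x_{j2}+x_{j3}).$$
At a good point, the roundings are exactly the pairs $(\varsigma,t)$ with $\varsigma\xi\ge0$ and $y_t=\max y$.

On $\Omega$, each of $(-,1)$, $(+,2)$ and $(+,3)$ improves by at least $0.1$ when node $i$ is flipped. The only possible $\epsilon$-optimal labelings are therefore
$$A=(+,1),\qquad B=(-,2),\qquad C=(-,3),$$
with scores $f_A=v_1+a+1$, $f_B=v_2$ and $f_C=v_3$. We write points as $(a;f_A,f_B,f_C)$, with the scores taken up to a common shift.

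Let $\Gamma_A$ be the closure of the set of good points at which $A$ is a rounding, and define $\Gamma_B,\Gamma_C$ likewise. These sets cover $\Omega$. On each, the corresponding labeling is $\epsilon$-optimal and satisfies the conditions on $(\xi,y)$ above.

**Two triple points.** Fix $a\in\{-0.9,-0.1\}$ and consider the triangle with vertices $(a;1,0,0)$, $(a;0,1,0)$, $(a;0,0,1)$. Each vertex belongs to its own set $\Gamma$. On each edge, the labeling of the opposite vertex is suboptimal by at least $1/2$, so the edge is covered by the sets of its endpoints.

The Knaster–Kuratowski–Mazurkiewicz lemma gives a point $T_a\in\Gamma_A\cap\Gamma_B\cap\Gamma_C$ in this triangle. At $T_a$, we have $\nabla\phi=0$, and the three scores are within $\epsilon$ of one another.

**Two more minimizers.** The segment $\{(-0.5;b,-b,-0.1):|b|\le1\}$ avoids $\Gamma_C$ and joins $\Gamma_A$ to $\Gamma_B$. It therefore contains a point $T_B\in\Gamma_A\cap\Gamma_B$, at which $|b|\le\epsilon/2$. There $\xi=0$ and $y=\theta(1,1,-2)$ for some $\theta\ge0$. Put
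$$h=v_1+v_2-2v_3=f_A+f_B-2f_C-a-1 .$$
Monotonicity of $\nabla\phi$ gives $\theta\,[h(T_B)-h(T_{-0.9})]\ge0$. But $h(T_B)=-0.3$, whereas $h(T_{-0.9})\ge-0.1-2\epsilon>-0.3$. Thus $\theta=0$ and $\nabla\phi(T_B)=0$. Symmetrically, the gradient vanishes at a point $T_C=(-0.5;b',-0.1,-b')$ with $|b'|\le\epsilon/2$.

**Conclusion.** The midpoint $T$ of the two triple points lies in the plane $a=-0.5$. Use the coordinates $(f_A-f_B,f_A-f_C)$ in this plane. The vector $T_B-T$ has first entry at most $2\epsilon$ in absolute value, and second entry at least $0.1-1.5\epsilon>2\epsilon$. For $T_C-T$ the roles of the entries are exchanged. These two vectors are linearly independent, so our four points are affinely independent.

All four minimize the convex function $\phi$. Hence $\nabla\phi=0$ on their convex hull, which has nonempty interior and so contains a good point. At that point all six labelings are roundings. This includes $(-,1)$, which is not $\epsilon$-optimal, a contradiction. ∎

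### C.2 Proof of Theorem 2

If $\mu$ is Monge for some order, then (2) is submodular and Proposition 1 applies.

For the converse we use the graph on label pairs from [11]. For each unordered pair $p=\{t,t'\}$, fix one of the two differences of the corresponding basis vectors, and call it $v_p$. Put $m_{pp'}=v_p^\top\mu\,v_{p'}$. Assume that $R(Q)=0$. By Proposition 2(a), every two-label restriction is permuted submodular.

If $m_{pp}>0$, restrict three nodes to the pair $p$. All three mixed differences are then positive, and no choice of flips makes them all nonpositive. Hence $m_{pp}\le0$ for all $p$.

Next restrict $\binom d2$ nodes to distinct pairs. The mixed differences are positive multiples of the $m_{pp'}$. Thus there are signs $\nu_p$ such that
$$\nu_p\nu_{p'}m_{pp'}\le0\qquad\forall p,p'.$$
Set $h=-\mu\sum_{p'}\nu_{p'}v_{p'}$. Then $\langle\nu_pv_p,h\rangle\ge0$, with equality only if row $p$ of $m$ vanishes.

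Order the labels by increasing value of $h$, breaking ties arbitrarily. For each pair $p$, either its row vanishes or $\nu_pv_p$ is the basis vector of its larger label minus that of its smaller label. The displayed inequalities now say that $\mu$ is Monge for this order. ∎

### C.3 Proof of Theorem 3

The upper bound is (1) with $Q'=0$. For the lower bound, fix a layer, a rule, and $\epsilon>\operatorname{Reg}(x,L)$.

**The restriction.** Identify three of the labels with $\mathbb Z_3$. Give each node a *type* $c_i\in\mathbb Z_3$, to be chosen later, and put $s_i^-=c_i$ and $s_i^+=c_i+1$. The restriction to $W=V$ can be written as
$$q(\sigma)=\frac14\sum_{i<j}w_{ij}\sigma_i\sigma_j,\qquad w_{ij}=\begin{cases}-2k_{ij},&c_i=c_j,\\ \ \ k_{ij},&c_i\ne c_j.\end{cases}$$
Say that $\nu\in\{\pm1\}^V$ *violates* the pair $ij$ if the types are equal and the signs differ, or the types differ and the signs are equal.

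**A random sequence of positions.** Fix $\eta>0$ and start from the empty position. While $F\ne V$, take $N$ and $\nu$ from Lemma 3 and proceed as follows.

1. Choose $D$ uniformly from five options: the two sets $\{i\in N:\nu_i=\pm1\}$ and the three sets $\{i\in N:c_i=c\}$.
2. Choose $\tau$ uniformly from $\{\pm1\}^{N\setminus D}$. Lemma 3 now fixes $z$.
3. Choose $\varsigma$ by a fair coin, and move to the corresponding position.

All choices left open by Lemma 3 are made by a fixed rule, so the probability space is finite. The process ends with a pair $(a,\sigma)$ in which $\sigma$ is $\epsilon$-optimal for $f_a$. Let $\mathcal D$ be the union of the sets $D$, and let $\nu$ now denote the concatenation of the block signs.

Independently, draw $\chi$ uniformly from the six nonconstant maps $\mathbb Z_3\to\{\pm1\}$. Then $\mathbb E\chi(c)=0$, and $\mathbb E\chi(c)\chi(c')=-1/3$ for $c\ne c'$. Define a competitor by $\sigma'_i=\chi(c_i)$ on $\mathcal D$ and $\sigma'_i=\sigma_i$ elsewhere. Near-optimality gives
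$$\epsilon\ \ge\ \frac12\,\mathbb E\sum_{i\in\mathcal D}a_i(\sigma'_i-\sigma_i)+\sum_{i<j}\mathbb E\,G_{ij},\qquad G_{ij}=\frac{w_{ij}}4(\sigma_i\sigma_j-\sigma_i'\sigma_j').\tag{6}$$

**The linear term.** The part involving $\sigma'$ has mean zero, by independence of $\chi$. In each round, $z$ is fixed before $\varsigma$ is drawn, so $\langle z_D,\sigma_D\rangle$ has conditional mean zero. Since $\|a_N-z\|_1\le\eta$, the first term of (6) is at least $-n\eta/2$.

**The pairwise terms.** Conditionally on the earlier rounds and on the current set $D$, each label in the current block is a fair sign. Labels in $N\setminus D$ are also independent of those in $D$. This gives four cases for a pair $ij$.

- If neither node is in $\mathcal D$, then $G_{ij}=0$.
- On the event that exactly one is in $\mathcal D$, both products in $G_{ij}$ have mean zero.
- On the event that both are in $\mathcal D$ but in different blocks, $\sigma_i\sigma_j$ has mean zero. The mean of $G_{ij}$ is then $k_{ij}/2$ for equal types and $k_{ij}/12$ for different types.
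- If both are in the same set $D$, then $\sigma_i\sigma_j=\nu_i\nu_j$, and the nodes share their sign or their type. The mean of $G_{ij}$ over $\chi$ is $0$ if they share both, $k_{ij}/3$ if they share only the sign, and $k_{ij}$ if they share only the type.

All these contributions are nonnegative. Each node joins $D$ with conditional probability $2/5$ in its own round. Whether $i$ and $j$ lie in different blocks is determined before either of these choices. Given that they do, both lie in $\mathcal D$ with probability $4/25$. Given that they lie in one block and are violated by $\nu$, both lie in $D$ with probability $1/5$. Therefore
$$\mathbb E\,G_{ij}\ \ge\ \frac{k_{ij}}{75}\Pr[\text{different blocks}]+\frac{k_{ij}}{15}\Pr[\text{same block and violated}]\ \ge\ \frac{k_{ij}}{75}\Pr[\nu\text{ violates }ij].$$
Substituting in (6) and letting $\eta\to0$, we obtain
$$\epsilon\ \ge\ \frac1{75}\min_{\nu\in\{\pm1\}^V}\ \sum_{ij\text{ violated by }\nu}k_{ij}.\tag{7}$$

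**Choosing the types.** Call a cycle *frustrated* if the type changes along an odd number of its edges. Every $\nu$ violates an edge of each frustrated cycle, since otherwise $\nu$ would change sign an odd number of times around it. The minimum in (7) is thus at least the weight of the frustrated cycles in any fractional cycle packing.

Choose the types independently and uniformly. Along a cycle of length $l\ge3$, their increments are uniform among the tuples in $\mathbb Z_3^l$ with sum zero. If $J$ counts the nonzero increments, summing over the cube roots of unity gives
$$\mathbb E(-1)^J=3^{-l}\sum_{\zeta^3=1}(1-\zeta-\zeta^2)^l=\frac{(-1)^l+2^{l+1}}{3^l}\le\frac59 .$$
Each cycle is therefore frustrated with probability at least $2/9$. For some choice of types, the minimum in (7) is at least $\frac29\operatorname{cyc}(k)$. Hence $\epsilon\ge\frac2{675}\operatorname{cyc}(k)$. ∎

### C.4 Proof of Corollary 1

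On the complete graph, equal weights on all triangles give $\operatorname{cyc}(k)\ge K/3$. On the four-neighbor grid, giving each unit square half an edge weight yields $\operatorname{cyc}(k)\ge K/8$.

For the Gaussian kernel, put $h=\lceil2\gamma\rceil\le3\gamma$, and partition the image into rectangles with sides between $h$ and $2h$. All weights inside a rectangle are at least $\kappa=e^{-36}$. A rectangle with $m\ge h^2$ pixels thus carries a triangle packing of value
$$\frac{\kappa\, m(m-1)}6\ge\frac{\kappa\, m\gamma^2}2 .$$
Summing over the rectangles gives $\operatorname{cyc}(k)\ge\kappa n\gamma^2/2$. On the other hand,
$$K\le\frac n2\big(1+\sqrt{2\pi}\,\gamma\big)^2\le7n\gamma^2 .$$
In all three cases $\operatorname{cyc}(k)=\Omega(K)$, and Theorem 3 completes the proof. ∎
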